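# The resolution limit: Separation of homogeneous orbits of torus representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise can be tolerated when the type of a torus representation is read from a sample of an orbit. We consider homogeneous orbits (on the unit sphere, with isotropic covariance) of almost-faithful representations of $T^d$ in $\mathbb R^n$ with weights at most $\omega$. Whenever there are at least two types, the least Hausdorff distance between orbits of different types is of order $\sqrt n/\omega^d$, with constants depending only on $d$. The same holds in Wasserstein distance if $\omega^d\ge n^{3/2}$. For $n\ge 2d+2$ and unrestricted weights, the Hausdorff distance from any given orbit to the other types is $\min\{\mathrm{reach},1/(2\sqrt n)\}$, up to a factor $9$. We also settle a question of Ennes and Tinarrage on the ideal LiePCA operator of a homogeneous orbit. Its spectral gap is at least $1/n^2$ for tori, but every non-Abelian compact connected group has a representation in which the gap can be arbitrarily small.

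**Keywords.** Orbits of compact Lie groups · Geometric inference · Identifiability · Newton polytopes · Freiman isomorphisms

**MSC2020 codes.** 68U05 · 49Q22 · 22C05 · 42B05 · 11P70

## 1 Introduction

The type of a representation is a discrete invariant, whereas a point cloud is only known up to some error. Reading the first from the second is possible only if orbits of different types stay apart. The distance between them is the resolution limit of the problem: beyond it, neither more data nor a better algorithm can help.

Ennes and Tinarrage [3] introduced `LieDetect`, an algorithm that recovers the type from a sample of an orbit. Its first step makes the orbit *homogeneous*, meaning that the representation is orthogonal and the covariance is a multiple of the identity. We scale such orbits to lie on the unit sphere. In [3, Sec. 4.4.2], the resolution limit is estimated numerically, for small weights and with one representative per type. All distances found exceed $0.35$, and this value is proposed as a rule of thumb for accepting an output. Two examples show that the true limit depends on both the weights and the dimension.

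**Example 1.1** (Large weights, Section 3). The curves $t\mapsto (e^{it},e^{ipt})/\sqrt2$ are homogeneous orbits of $\mathrm{SO}(2)$ in $\mathbb R^4$, of different types for different $p\ge2$. They lie in a common torus, in which they are $\pi/(p\sqrt2)$-dense. For $p=7$ and $p=8$, their Hausdorff distance is below $0.32$.

**Example 1.2** (Large dimension). For odd $n\ge13$, consider the representations of $\mathrm{SO}(3)$ whose irreducible summands have dimensions $(n-6,3,3)$ and $(n-6,1,5)$. By Schur orthogonality, they have homogeneous orbits whose base points agree in $\mathbb R^{n-6}$. The remaining components have norm $\sqrt{6/n}$, so the orbits are within $2\sqrt{6/n}$ of each other.

**Our contributions and related work.** Our main result, Theorem 4.5, concerns homogeneous orbits of almost-faithful representations of $T^d$ in $\mathbb R^n$, with weights in $[-\omega,\omega]^d$ and in arbitrary position. If at least two types exist, the least Hausdorff and Wasserstein distances between different types satisfy
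$$
c_d\frac{\sqrt n}{\omega^d}\le\Delta_{\mathrm H}\le C_d\frac{\sqrt n}{\omega^d},
\qquad
c_d\min\Big\{\frac{\sqrt n}{\omega^d},\frac1n\Big\}\le\Delta_{\mathrm W}\le C_d\frac{\sqrt n}{\omega^d}.
$$
The upper bounds come from explicit examples and constrain every algorithm. The lower bounds show that no substantially better example exists, in Hausdorff distance always, and in Wasserstein distance when $\omega^d\ge n^{3/2}$.

The only earlier quantitative guarantee we know for the type is [3, Th. 5.22]. For fixed $n$, it requires a Wasserstein error $O(\mathrm{reach}^{3(d+1)})$, which is $O(\omega^{-3d(d+1)})$ on our examples. The correct order is $\omega^{-d}$. Our guarantees concern identifiability, and we do not claim that `LieDetect` attains them.

The lower bounds follow from two rigidity theorems with absolute constants and no restriction on the weights. Theorem 4.2 computes, for $n\ge2d+2$ and up to a factor $9$, the Hausdorff distance from each homogeneous orbit of $T^d$ to those of other types. Theorem 4.4 says that a homogeneous orbit of any compact connected group, at Wasserstein distance below $1/(128n)$ from a homogeneous torus orbit, is a torus orbit whose weights satisfy the same short relations.

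The analysis in [3] also depends on the spectral gap of the `LiePCA` operator of Cahill, Mixon and Parshall [2]. It is observed in [3, Rem. 5.10] that, on homogeneous orbits, the nonzero eigenvalues appear to lie in $[1/n^2,1/n]$, and the existence of a universal bound is left open. Theorem 5.1 shows that, among compact connected groups, this observation holds exactly for tori.

Among related results, the theorem of Montgomery and Zippin [9] conjugates a subgroup near a compact group into that group, without an explicit radius. The diameter gap of Gorodski, Lange, Lytchak and Mendes [6] separates the whole sphere $S^{n-1}$, $n\ge3$, from all other orbits by an absolute constant. Theorem 4.2 is a counterpart for torus orbits. Its proof shows that a change of variable on the torus which nearly preserves a space of trigonometric polynomials is nearly affine. This is in the spirit of the Beurling–Helson theorem and its refinements [1, 7], although the hypotheses and methods differ.

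**Technical aspects.** The difficulty is that one orbit may be rotated arbitrarily, so that the two weight bases are unrelated. In Hausdorff distance, we compare Newton polytopes through winding numbers, an idea from the theory of amoebas [5]. In Wasserstein distance, we use arithmetic progressions of weights and the connectedness of the group. The dependence on $n$ and $\omega$ comes from a sumset inequality of Matolcsi and Ruzsa [8].

**Outline.** Section 2 describes the orbits and their reach. The examples are built in Section 3 and the matching bounds are proved in Section 4. Section 5 treats `LiePCA`.

## 2 Preliminaries

### 2.1 Homogeneous orbits

An orbit $\mathcal O\subset S^{n-1}$ of an orthogonal representation of a compact group carries a uniform probability measure $\mu_{\mathcal O}$. It is *homogeneous* if $\int xx^\top\,\mathrm d\mu_{\mathcal O}=I/n$. We write $\mathrm d_{\mathrm H}$ for the symmetric Hausdorff distance, and $\mathrm W_2(\mathcal O,\mathcal O')$ for the $2$-Wasserstein distance between uniform measures. Finite point clouds carry their empirical measure. Integrals over $T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\ge1$, use the Haar probability measure.

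A *weight set* is a finite set $S=-S\subset\mathbb Z^d$ that spans $\mathbb R^d$. By an orbit of $T^d$ we always mean an orbit of an almost-faithful representation, that is, one with finite kernel.

**Lemma 2.1.** *Let $\mathcal O\subset\mathbb R^n$ be a homogeneous orbit of $T^d$. The weights of the representation are simple and form a weight set $S$ with $n$ elements. There is an orthonormal basis of weight vectors $(e_k)_{k\in S}$ of $\mathbb C^n$, with $\overline{e_k}=e_{-k}$, such that $\sqrt n\,\mathcal O$ is parametrized by*
$$
\Gamma(t)=\sum_{k\in S}e^{i\langle k,t\rangle}e_k .
$$
*Conversely, every weight set gives a homogeneous orbit in this way.*

*Proof.* Split $x\in\mathcal O$ into weight components $x_k$. Since the orbit spans the space, each weight space is the line through $x_k$. The covariance is $\sum_k x_kx_k^*$, so $\|x_k\|^2=1/n$, and we put $e_k=\sqrt n\,x_k$. The kernel is finite exactly when $S$ spans $\mathbb R^d$. The same computation gives the converse. ∎

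Two orbits have the same *type* if their weight sets satisfy $S'=MS$ for some $M\in\mathrm{GL}_d(\mathbb R)$. This means that the pushforward Lie algebras are conjugate, which is the orbit-equivalence of [3]. Homogeneous orbits of the same type are congruent. If $n\le 2d+1$, there is at most one type.

Dividing the torus by the kernel changes neither the orbit nor its type. When convenient, we may therefore assume that $S$ generates $\mathbb Z^d$, so that $\Gamma$ is an embedding.

### 2.2 Relations between weights

Let $L\subset\mathbb R^S$ be the space of *linear* functions $k\mapsto\langle k,\xi\rangle$, $\xi\in\mathbb R^d$. A *relation* is a vector $a\in\mathbb Z^S$ with $\sum_k a_kk=0$, and its *length* is $\|a\|_1$.

We use the following case of [8, Th. 1.5]. If $A\subset\mathbb R^D$ has $n$ points and lies in no affine hyperplane, then for $R\ge2$ its $R$-fold sumset satisfies
$$
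|A+\dots+A|\ \ge\ (n-D)\binom{R+D-1}{D}. \tag{1}
$$

**Lemma 2.2.** *Let $S\subset[-\omega,\omega]^d$ be a weight set with $n$ elements, and let $K_d=8\cdot3^d(d+1)!$. If $\nu\in\mathbb R^S$ is orthogonal to all relations of length at most $K_d\,\omega^d/n$, then $\nu\in L$.*

*Proof.* Put $R_0=2(d+1)!\,(3\omega)^d/n$ and $R=\lfloor R_0\rfloor+1$. Since $n\le(3\omega)^d$, we have $R_0\ge4$, and so $2R\le4R_0=K_d\,\omega^d/n$. The relations of length $2$ show that $\nu$ is odd.

Suppose that $\nu\notin L$. Its graph $A\subset\mathbb R^{d+1}$ is then symmetric and spanning. Hence it lies in no affine hyperplane, and $n\ge2(d+1)$. By hypothesis, the $R$-fold sumset of $A$ projects injectively to that of $S$, which has at most $(3R\omega)^d$ elements. By (1),
$$
\frac n2\cdot\frac{R^{d+1}}{(d+1)!}\le(3R\omega)^d .
$$
This says that $R\le R_0$, a contradiction. ∎

Define
$$
\gamma(S)=\inf\big\{\mathrm{dist}(\nu,L)\ \big|\ \nu\in\mathbb Z^S \text{ odd},\ \nu\notin L\big\},
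$$
with $\inf\emptyset=\infty$. For each such $\nu$, Lemma 2.2 provides a short relation $a\perp L$ with $|\langle a,\nu\rangle|\ge1$. Hence, for $S\subset[-\omega,\omega]^d$,
$$
\gamma(S)\ge \frac{n}{K_d\,\omega^d}. \tag{2}
$$

### 2.3 Reach

We need two facts about a compact submanifold $\mathcal M\subset\mathbb R^n$ [4, Th. 4.8 and 4.18]. The nearest-point projection is well defined and continuous at distance less than $\mathrm{reach}(\mathcal M)$. Moreover, $\mathrm{reach}(\mathcal M)\ge r$ if and only if $\mathrm{dist}(y-x,\mathrm T_x\mathcal M)\le\|y-x\|^2/(2r)$ for all $x,y\in\mathcal M$.

**Lemma 2.3.** *A homogeneous orbit with weight set $S$ satisfies $\sqrt n\,\mathrm{reach}(\mathcal O)\ge\min\{2\gamma(S),1/2\}$.*

*Proof.* We apply the criterion to $\sqrt n\,\mathcal O$. By symmetry, it is enough to consider $z=\Gamma(t)-\Gamma(0)$. In the basis $(e_k)$, the tangent space at $\Gamma(0)$ is $iL$.

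Choose an odd $\nu\in\mathbb Z^S$ such that $\theta_k=\langle k,t\rangle-2\pi\nu_k$ lies in $[-\pi,\pi]$. Then $z_k=e^{i\theta_k}-1$ and $\|z\|\ge\frac2\pi\|\theta\|$.

If $\nu\notin L$, then $\|z\|\ge4\gamma(S)$, so $4\gamma(S)\,\mathrm{dist}(z,iL)\le\|z\|^2$. If $\nu\in L$, then $\theta\in L$. Oddness gives $\theta_k^2\le\|\theta\|^2/2$, and therefore
$$
\mathrm{dist}(z,iL)\le\|z-i\theta\|\le\frac12\Big(\sum_k\theta_k^4\Big)^{1/2}\le\frac{\|\theta\|^2}{2\sqrt2}\le\frac{\pi^2}{8\sqrt2}\|z\|^2\le\|z\|^2. \qquad ∎
$$

## 3 Construction of close orbits

As in Example 1.1, we wind orbits densely around a torus of one more dimension.

### 3.1 Dense subtori

For an integer $p\ge2$, define $\Pi_p\colon\mathbb Z^d\times\mathbb Z\to\mathbb Z^d$ by
$$
\Pi_p(k,\nu)=(pk_1+\nu,\ pk_2-k_1,\ \dots,\ pk_d-k_{d-1}).
$$
This map is surjective. Its kernel is generated by $(y,-p^d)$, where $y=(p^{d-1},\dots,p,1)$.

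**Lemma 3.1.** *Let $\widetilde{\mathcal O}\subset\mathbb R^n$ be a homogeneous orbit of $T^{d+1}$, and suppose that $\Pi_p$ is injective on its weight set $\widetilde S$. Then $\widetilde{\mathcal O}$ contains a homogeneous orbit $\mathcal O_p$ of $T^d$ with weight set $\Pi_p\widetilde S$, and both $\mathrm d_{\mathrm H}(\mathcal O_p,\widetilde{\mathcal O})$ and $\mathrm W_2(\mathcal O_p,\widetilde{\mathcal O})$ are at most*
$$
\frac{\pi}{p^d}\Big(\frac1n\sum_{(k,\nu)\in\widetilde S}\nu^2\Big)^{1/2}.
$$

*Proof.* The transpose of $\Pi_p$ embeds $T^d$ as the subgroup $H=\{(t,\theta)\in T^d\times T^1\mid p^d\theta=\langle y,t\rangle\}$. The restricted representation has the distinct weights $\Pi_p\widetilde S$, so its orbit $\mathcal O_p$ is homogeneous.

For each $t$, there are $p^d$ equally spaced values of $\theta$ with $(t,\theta)\in H$. Rounding $\theta$ to the nearest one changes it by at most $\pi/p^d$, and moves the corresponding point of $\widetilde{\mathcal O}$ by at most the stated quantity. Outside a null set, the rounding commutes with translations by $H$. It therefore sends the Haar measure of $T^{d+1}$ to that of $H$, and defines a transport plan. ∎

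### 3.2 Orbits with bounded weights

For an integer $\omega\ge1$, let $\mathcal C(d,n,\omega)$ be the class of homogeneous orbits of $T^d$ in $\mathbb R^n$ with weight set in $[-\omega,\omega]^d$.

**Proposition 3.2.** *If $\mathcal C(d,n,\omega)$ contains at least two types, then it contains two orbits of different types whose Hausdorff and Wasserstein distances are at most $3\cdot12^d\sqrt n/\omega^d$.*

*Proof.* The hypothesis implies $n\ge2d+2$. Put $m=\lceil n^{1/d}\rceil\le2n^{1/d}$.

*First case: $\omega\ge6m$.* Choose a symmetric set $S_0\subset\mathbb Z^d\cap[-m,m]^d$ with $n-2$ elements that contains the canonical basis. Put
$$
\widetilde S=(S_0\times\{0\})\cup\{(0,\pm1)\},\qquad p=\lfloor\omega/m\rfloor-2 .
$$
Then $p\ge4$, so $\Pi_p$ and $\Pi_{p+1}$ are injective on $\widetilde S$. The weights of $\mathcal O_p$ and $\mathcal O_{p+1}$ are bounded by $(p+2)m\le\omega$. Since $p\ge\omega/(2m)$, Lemma 3.1 bounds both distances between these orbits by
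$$
\frac{2\pi}{p^d}\sqrt{\frac2n}\le9\cdot4^d\frac{\sqrt n}{\omega^d}\le 3\cdot 12^d\frac{\sqrt n}{\omega^d}.
$$

It remains to distinguish the types. Both weight sets generate $\mathbb Z^d$, because $\widetilde S$ generates $\mathbb Z^{d+1}$. A linear bijection between them would be unimodular, and would preserve $D(S)=\det\sum_{k\in S}kk^\top$.

Let $Q=\sum_{k\in S_0}kk^\top$, so that $Q\succeq2I$. We can write $\Pi_p(k,\nu)=B(k+p^{-d}\nu y)$ with $\det B=p^d$. Hence
$$
\frac{D(\Pi_p\widetilde S)}{\det Q}=p^{2d}+2y^\top Q^{-1}y\ \in\ \big[p^{2d},\,p^{2d}+\|y\|^2\big]\subset\big[p^{2d},(p+1)^{2d}\big).
$$
The values for $p$ and $p+1$ are therefore different.

*Second case: $\omega<6m$.* Any two weight sets $S\ne S'$ of the class are joined by a chain of weight sets in which one pair $\pm k$ is replaced at each step. Indeed, remove a pair of $S\setminus S'$. If what remains spans $\mathbb R^d$, add any pair of $S'\setminus S$. Otherwise it spans a hyperplane, and we add a pair of $S'$ outside that hyperplane.

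Consequently, some two weight sets of different types differ in a single pair. Realize them in the same basis, and match points with the same parameter $t$. Only two coordinates differ, so both distances are at most $2\sqrt{2/n}$. Since $\omega^d<12^dn$, this is at most $3\cdot12^d\sqrt n/\omega^d$. ∎

### 3.3 Orbits close to a given one

For a homogeneous orbit $\mathcal O$ of $T^d$, let $\mathrm{sep}(\mathcal O)$ be the infimum of $\mathrm d_{\mathrm H}(\mathcal O,\mathcal O')$ over the homogeneous orbits $\mathcal O'\subset\mathbb R^n$ of $T^d$ of a different type, with arbitrary weights.

**Proposition 3.3.** *If $n\ge2d+2$, then $\gamma(S)\le\sqrt2$ and $\mathrm{sep}(\mathcal O)\le\pi\gamma(S)/\sqrt n$.*

*Proof.* Some nonzero pair $\pm k$ can be removed from $S$ without reducing its span. The function $\mathbf 1_k-\mathbf 1_{-k}$ is then not linear, so $\gamma(S)\le\sqrt2$.

Let $\nu\in\mathbb Z^S\setminus L$ be odd, and write $\nu=\langle\cdot,\xi\rangle+r$ with $r\perp L$. The graph of $\nu$ is a weight set in $\mathbb Z^{d+1}$. In the basis $(e_k)$, it defines an orbit $\widetilde{\mathcal O}\supset\mathcal O$ of dimension $d+1$. The identity
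$$
\langle k,t\rangle+\nu_k\theta=\langle k,t+\theta\xi\rangle+\theta r_k,\qquad|\theta|\le\pi,
$$
shows that $\mathrm d_{\mathrm H}(\mathcal O,\widetilde{\mathcal O})\le\pi\|r\|/\sqrt n$.

Lemma 3.1 applies for all large $p$, and $\mathcal O_p\to\widetilde{\mathcal O}$. The congruent copies of $\mathcal O$ form a compact family that does not contain $\widetilde{\mathcal O}$. Hence $\mathcal O_p$ has a different type from $\mathcal O$ for large $p$. Taking the infimum over $\nu$ gives the claim. ∎

## 4 Theoretical guarantees

We now prove that orbits closer than those of Section 3, by a suitable factor, have the same type. We treat the two distances separately, and combine the results in Theorem 4.5.

### 4.1 Hausdorff distance

A continuous function $f\colon T^d\to\mathbb C\setminus\{0\}$ can be written as $f(t)=e^{i\langle w,t\rangle+\psi(t)}$, with $\psi\colon T^d\to\mathbb C$ continuous. The vector $w\in\mathbb Z^d$ is a homotopy invariant, called the *winding vector*. The first part of the next lemma is standard for amoebas [5].

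**Lemma 4.1.** *Let $f=e^{i\langle w,\cdot\rangle+\psi}$ be a trigonometric polynomial with spectrum in a finite set $S$. Then $w\in\mathrm{conv}(S)$. If $w$ is a vertex of $\mathrm{conv}(S)$, then $\mathrm{Re}\,\psi$ and $\mathrm{Im}\,\psi$ have the same variance.*

*Proof.* For $\xi\in\mathbb Z^d$ and $t\in T^d$, put $a=\min_{k\in S}\langle k,\xi\rangle$ and consider the polynomial
$$
F_t(z)=\sum_{k\in S}\widehat f(k)\,e^{i\langle k-w,t\rangle}z^{\langle k,\xi\rangle-a}.
$$
On the unit circle, $F_t(e^{i\theta})=e^{i(\langle w,\xi\rangle-a)\theta+\psi(t+\theta\xi)}$. By the argument principle, $F_t$ has $\langle w,\xi\rangle-a$ zeros in the unit disk. Thus $\langle w,\xi\rangle\ge a$ for every $\xi$, which proves the first claim.

If $w$ is a vertex, choose $\xi$ so that the minimum is attained only at $w$. Then $F_t$ has no zero in the closed disk, and $F_t(0)=\widehat f(w)$. Hence $\theta\mapsto\psi(t+\theta\xi)$ is the boundary value of a holomorphic logarithm of $F_t$. Its mean $c$ is a logarithm of $\widehat f(w)$. As $c$ is continuous in $t$, it is constant.

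By the mean value property, $(\psi(t+\theta\xi)-c)^2$ has mean zero in $\theta$. Averaging over $t$ gives $\int\psi=c$ and $\int(\psi-c)^2=0$. The real part of the last identity is the second claim. ∎

**Theorem 4.2.** *Let $\mathcal O\subset\mathbb R^n$ be a homogeneous orbit of $T^d$, with $n\ge2d+2$, and let $\rho=\min\{\mathrm{reach}(\mathcal O),\,1/(2\sqrt n)\}$. Then*
$$
\rho\le\mathrm{sep}(\mathcal O)\le9\rho .
$$

*Proof.* If $\mathrm{reach}(\mathcal O)<1/(2\sqrt n)$, then Lemma 2.3 and Proposition 3.3 give $\mathrm{sep}(\mathcal O)\le\pi\rho/2$. Otherwise, $\mathrm{sep}(\mathcal O)\le\pi\sqrt{2/n}\le9\rho$.

For the lower bound, let $\mathcal O'$ be a homogeneous orbit of $T^d$ with $\mathrm d_{\mathrm H}(\mathcal O,\mathcal O')<\rho$. Let $S'$, $(e'_j)$ and $\Gamma'$ be given by Lemma 2.1, and assume that $S$ generates $\mathbb Z^d$. We must show that the types agree.

*First step (Change of variable).* Nearest-point projection onto $\mathcal O$ gives a continuous map $\Phi\colon T^d\to T^d$ with
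$$
\|\Gamma'(s)-\Gamma(\Phi(s))\|<1/2\quad\text{for all }s. \tag{3}
$$
Write $\Phi(s)=Ms+u(s)$, where $M$ is an integer matrix and $u\colon T^d\to\mathbb R^d$ is continuous. For $k\in S$, the function $q_k(s)=\langle\Gamma'(s),e_k\rangle$ has spectrum in $S'$. By (3), it is within $1/2$ of $e^{i\langle k,\Phi(s)\rangle}$, so
$$
q_k(s)=\exp\big(i\langle M^\top k,s\rangle+i\langle k,u(s)\rangle+\zeta_k(s)\big), \tag{4}
$$
with $\zeta_k$ continuous and $|\zeta_k|\le\log2$.

*Second step (Newton polytopes).* By (4) and Lemma 4.1, $M^\top S\subset\mathrm{conv}(S')$.

Conversely, for $j\in S'$, the function $f_j(t)=\langle\Gamma(t),e'_j\rangle$ has spectrum in $S$. It does not vanish, since every $\Gamma(t)$ is within $1/2$ of some $\Gamma'(s)$. Its winding vector $w_j$ thus lies in $\mathrm{conv}(S)$. By (3), $f_j\circ\Phi$ is within $1/2$ of $e^{i\langle j,s\rangle}$, and so $M^\top w_j=j$.

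It follows that $M^\top\mathrm{conv}(S)=\mathrm{conv}(S')$. In particular, $M^\top$ is invertible and sends vertices to vertices.

*Third step (The remaining weights).* For $k\in\mathbb R^d$, let $\sigma(k)$ be the standard deviation of $\langle k,u\rangle$. If $k$ is a vertex of $\mathrm{conv}(S)$, Lemma 4.1 applied to (4) shows that $\langle k,u\rangle+\mathrm{Im}\,\zeta_k$ and $\mathrm{Re}\,\zeta_k$ have the same variance. Hence
$$
\sigma(k)\le\|\mathrm{Re}\,\zeta_k\|_2+\|\mathrm{Im}\,\zeta_k\|_2\le\sqrt2\log2 .
$$
Since $\sigma$ is a seminorm, this bound holds on all of $\mathrm{conv}(S)$. Using (3) and $\cos x\ge1-x^2/2$, we obtain for every $k\in S$
$$
|\widehat{q_k}(M^\top k)|\ \ge\ \Big|\int e^{i\langle k,u\rangle}\Big|-\frac12\ \ge\ \frac12-\frac{\sigma(k)^2}{2}\ \ge\ \frac12-(\log2)^2>0 .
$$
Therefore $M^\top S\subset S'$. Both sets have $n$ elements, so they are equal. ∎

### 4.2 Wasserstein distance

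A transport plan need not come from a continuous map, so the previous argument does not apply. Instead, we show that small approximate symmetries of a homogeneous torus orbit $\mathcal O$ are nearly diagonal in its weight basis. For $g\in\mathrm O(n)$, write $g_{kl}=\langle ge_l,e_k\rangle$ and define
$$
b(g)=\max_{k\in S}\big(2-2|g_{kk}|\big)^{1/2},\qquad
\eta(g)=\Big(\int\mathrm{dist}\big(g\Gamma(t),\sqrt n\,\mathcal O\big)^2\,\mathrm dt\Big)^{1/2}.
$$

**Lemma 4.3.** *If $b(g)\le1/(8\sqrt n)$ and $\eta(g)\le1/(36\sqrt n)$, then $b(g)\le8\eta(g)$.*

*Proof.* Write $b=b(g)$ and $\eta=\eta(g)$. Let $c_k=g_{kk}/|g_{kk}|$, and define $v_k$ by
$$
\langle g\Gamma(t),e_k\rangle=c_ke^{i\langle k,t\rangle}\big(1+v_k(t)\big).
$$
The spectrum of $v_k$ lies in $S-k$. The rows of $(g_{kl})$ are unit vectors, so $\|v_k\|_2^2=2-2|g_{kk}|\le b^2$. We also have $|\widehat{v_k}(0)|\le b^2/2$ and $\|v_k\|_\infty\le\sqrt n\,b\le1/8$.

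*First step (Linearization).* Let $\Omega$ be the set of $t$ for which $g\Gamma(t)$ is within $1/4$ of $\sqrt n\,\mathcal O$. Its complement has measure at most $16\eta^2<1$. For $t\in\Omega$, choose measurably a nearest point $\Gamma(t^*)$. Define $\theta_k(t)\in(-\pi,\pi]$ and $\varepsilon_k(t)$ by
$$
e^{i\langle k,t^*-t\rangle}=c_ke^{i\theta_k},\qquad1+v_k=e^{i\theta_k}+\varepsilon_k .
$$
Then $\sum_k|\varepsilon_k|^2=\|g\Gamma(t)-\Gamma(t^*)\|^2$. In particular $|e^{i\theta_k}-1|\le3/8$, so $|\theta_k|<1/2$.

If $k-h$, $k$ and $k+h$ lie in $S$, the second difference $\theta_{k+h}-2\theta_k+\theta_{k-h}$ belongs to $(-2,2)$ and is an argument of $c_k^2/(c_{k+h}c_{k-h})$. It is therefore constant on $\Omega$.

Fix $t_0\in\Omega$. Outside $\Omega$, put $\theta_k=\theta_k(t_0)$ and $\varepsilon_k=0$. The second differences are now constant on $T^d$. Define $r_k$ by
$$
v_k=i\theta_k+\varepsilon_k+r_k. \tag{5}
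$$
On $\Omega$ we have $|r_k|\le\theta_k^2/2\le|e^{i\theta_k}-1|^2\le2|v_k|^2+2|\varepsilon_k|^2$, and elsewhere $|r_k|\le1$. Thus all Fourier coefficients of $r_k$ are bounded by
$$
\kappa=2b^2+18\eta^2 .
$$
Put $\alpha(h)=\big(\sum_l|\widehat{\varepsilon_l}(h)|^2\big)^{1/2}$. By Parseval's identity, $\sum_h\alpha(h)^2\le\eta^2$.

*Second step (Progressions).* Fix $k\in S$ and $h\ne0$. Consider the maximal progression of step $h$ in $S$ through $k$, with first term $k^-$ and last term $k^+$. Along it, $l\mapsto\widehat{\theta_l}(h)$ has vanishing second differences, so its modulus is largest at an end.

Since $k^\pm\pm h\notin S$, we have $\widehat{v_{k^\pm}}(\pm h)=0$. The functions $\theta_l$ are real, so (5) gives
$$
|\widehat{\theta_k}(h)|\le\max_\pm|\widehat{\theta_{k^\pm}}(\pm h)|\le\alpha(h)+\alpha(-h)+\kappa .
$$
Using (5) again, $|\widehat{v_k}(h)|\le2\alpha(h)+\alpha(-h)+2\kappa$. This also holds for $h=0$.

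Take the $\ell^2$-norm over the $n$ frequencies $h\in S-k$, and then the maximum over $k$:
$$
b\le3\eta+2\sqrt n\,\kappa=3\eta+4\sqrt n\,b^2+36\sqrt n\,\eta^2\le4\eta+b/2. \qquad ∎
$$

In the language of additive combinatorics, the next theorem says that close orbits have Freiman isomorphic weight sets.

**Theorem 4.4.** *Let $\mathcal O\subset\mathbb R^n$ be a homogeneous orbit of $T^d$ with weight set $S$. Let $\mathcal O'$ be a homogeneous orbit of any compact connected group $G'\subset\mathrm O(n)$, and suppose that $W=\mathrm W_2(\mathcal O,\mathcal O')<1/(128n)$.*

*Then $G'$ is a torus. Moreover, there is a bijection $w$ from $S$ to its weight set $S'$ such that, for all $a\in\mathbb Z^S$ with $13\sqrt n\,W\|a\|_1\le1$,*
$$
\sum_k a_kk=0\iff\sum_k a_kw(k)=0 .
$$

*Proof.* Put $\delta=\sqrt n\,W$.

*First step (Connectedness).* Every $g\in G'$ preserves $\mu_{\mathcal O'}$, so
$$
\eta(g)\le\sqrt n\,\mathrm W_2(g\mathcal O,\mathcal O)\le2\delta<1/(64\sqrt n).
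$$
By Lemma 4.3, the continuous function $b$ takes no value on $G'$ in the nonempty interval $(16\delta,\,1/(8\sqrt n)]$. Since $b(I)=0$ and $G'$ is connected, $b\le16\delta$ on $G'$. That is, $|g_{kk}|\ge\beta$ for all $g\in G'$ and $k\in S$, where $\beta=1-128\delta^2$.

*Second step (Common eigenvectors).* We use the standard averaging argument. The matrix $A_k=\int_{G'}(ge_k)(ge_k)^*\,\mathrm dg$ is positive semidefinite, has trace $1$, and commutes with $G'$. Since $\langle A_ke_k,e_k\rangle\ge\beta^2>1/2$, its top eigenvalue is simple and at least $\beta^2$.

A corresponding unit eigenvector $f_k$ is thus a common eigenvector of $G'$, and
$$
|\langle e_k,f_k\rangle|^2=\langle A_kf_k,f_k\rangle\ge\beta^2 .
$$
After adjusting its phase, $\|e_k-f_k\|\le16\delta$. Then $\sum_k\|e_k-f_k\|^2<1$, so the $f_k$ form a basis. Hence $G'$ is Abelian, and so is a torus. By Lemma 2.1, $f_k$ is a unimodular multiple of $e'_{w(k)}$, for a bijection $w\colon S\to S'$.

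*Third step (Relations).* Lift an optimal transport plan to a pair $(t,s)$ of uniformly distributed parameters. We have $\langle\Gamma'(s),f_k\rangle=z_ke^{i\langle w(k),s\rangle}$ with $|z_k|=1$. Since $\Gamma'(s)$ has identity covariance,
$$
\big\|e^{i\langle k,t\rangle}-z_ke^{i\langle w(k),s\rangle}\big\|_2\le\delta+\|e_k-f_k\|\le17\delta .
$$
Errors add under products of unimodular numbers. So, for some $z$ with $|z|=1$,
$$
\big\|e^{i\langle\sum a_kk,\,t\rangle}-z\,e^{i\langle\sum a_kw(k),\,s\rangle}\big\|_2\le17\delta\|a\|_1\le17/13<\sqrt2 .
$$
If exactly one of the two sums vanished, the two functions would be orthogonal, and this norm would equal $\sqrt2$. ∎

### 4.3 The resolution limit

Let $\Delta_{\mathrm H}$ and $\Delta_{\mathrm W}$ be the infima of $\mathrm d_{\mathrm H}$ and $\mathrm W_2$ over pairs of orbits of different types in $\mathcal C(d,n,\omega)$.

**Theorem 4.5.** *Suppose that $\mathcal C(d,n,\omega)$ contains at least two types. With $c_d=1/(13K_d)$ and $C_d=3\cdot12^d$,*
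$$
c_d\frac{\sqrt n}{\omega^d}\le\Delta_{\mathrm H}\le C_d\frac{\sqrt n}{\omega^d},
\qquad
c_d\min\Big\{\frac{\sqrt n}{\omega^d},\frac1n\Big\}\le\Delta_{\mathrm W}\le C_d\frac{\sqrt n}{\omega^d}.
$$
*For either distance, with $\Delta$ the corresponding infimum, the following holds.*

- *If $\epsilon<\Delta/2$, all orbits of the class within $\epsilon$ of a given point cloud have the same type.*
- *If $\epsilon>\Delta$, there are arbitrarily large point clouds within $\epsilon$ of two orbits of the class of different types. No algorithm can then always return the correct type.*

*Proof.* The upper bounds are Proposition 3.2.

Since $n\le(3\omega)^d$, we have $2n/(K_d\,\omega^d)\le1/2$. By (2) and Lemma 2.3, the number $\rho$ of Theorem 4.2 is therefore at least $2\sqrt n/(K_d\,\omega^d)$ for every orbit of the class. This bounds $\Delta_{\mathrm H}$ from below.

Next, let two orbits of the class be at Wasserstein distance less than $c_d\min\{\sqrt n/\omega^d,1/n\}$. Since $c_d<1/128$, Theorem 4.4 gives a bijection $w\colon S\to S'$ that preserves all relations of length at most $K_d\,\omega^d/n$. By Lemma 2.2, each coordinate of $w$ is linear. Thus $S'=MS$ for a matrix $M$, which is invertible because $S'$ spans $\mathbb R^d$. The types agree.

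The first item is the triangle inequality. For the second, take two orbits of different types at distance less than $\epsilon$, and sample one of them on a fine regular grid of $T^d$. ∎

**Remark 4.6.** The experiment of [3, Sec. 4.4.2] uses $\omega=n$ for $\mathrm{SO}(2)$. In that regime, $\Delta_{\mathrm H}$ is of order $1/\sqrt n$.

## 5 Analysis of `LiePCA`

For an orbit $\mathcal O\subset S^{n-1}$, let $P_x$ be the projection onto the normal space at $x$. The ideal `LiePCA` operator [2, 3] acts on $n\times n$ matrices by $\Lambda_{\mathcal O}(A)=\int P_xAxx^\top\,\mathrm d\mu_{\mathcal O}$. It is self-adjoint and commutes with conjugation by the group. For a homogeneous orbit,
$$
\langle\Lambda_{\mathcal O}(A),A\rangle=\int\|P_xAx\|^2\,\mathrm d\mu_{\mathcal O}\le\|A\|^2/n, \tag{6}
$$
so all eigenvalues lie in $[0,1/n]$. Let $\lambda(\mathcal O)$ be the least nonzero one.

**Theorem 5.1.**

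- ***Abelian case.** Every homogeneous torus orbit in $\mathbb R^n$ satisfies $\lambda(\mathcal O)\ge1/n^2$. If $n\ge5$, then $\lambda(\mathcal O)\ge2/n^2$, and equality occurs for every even $n\ge6$.*
- ***Non-Abelian case.** Every non-Abelian compact connected Lie group $G$ has an orthogonal representation whose homogeneous orbits satisfy $\inf\lambda(\mathcal O)=0$. For $\mathrm{SO}(3)$ and $\mathrm{SU}(2)$, one can take $n=10$.*

*Proof.* *Abelian case.* Extend $\Lambda_{\mathcal O}$ to complex matrices, written in the basis $(e_k)$. Let $a_h\in\mathbb C^S$ be the diagonal $a_h(k)=A_{k,k+h}$, taken to be zero on $E_h=\{k\in S\mid k+h\notin S\}$. Then
$$
\langle A\Gamma(t),e_k\rangle=e^{i\langle k,t\rangle}\sum_ha_h(k)e^{i\langle h,t\rangle}.
$$
The complexified tangent space at $\Gamma(t)$ is $\mathrm{diag}(e^{i\langle k,t\rangle})L_{\mathbb C}$. By Parseval's identity,
$$
n\langle\Lambda_{\mathcal O}(A),A\rangle=\sum_h\mathrm{dist}(a_h,L_{\mathbb C})^2,\qquad\|A\|^2=\sum_h\|a_h\|^2 .
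$$
So $\Lambda_{\mathcal O}$ splits into blocks indexed by $h$, and the block $h=0$ has only the eigenvalues $0$ and $1/n$.

Let $h\ne0$. Put $R=n/2$ if $n\ge5$, and $R=n$ otherwise. We claim that
$$
\|\ell\|^2\le R\sum_{k\in E_h}|\ell(k)|^2\qquad\text{for all }\ell\in L_{\mathbb C}. \tag{7}
$$
Split $S$ into maximal progressions $P$ of step $h$, with ends $k^-$ and $k^+$. Their last terms form $E_h$.

If $P\ne-P$, then $|P|\le n/2$, and the last term of $-P$ is $-k^-$. Convexity of $|\ell|^2$ along $P$ gives
$$
\sum_{P\cup-P}|\ell|^2\le|P|\big(|\ell(k^+)|^2+|\ell(-k^-)|^2\big).
$$
If $P=-P$ has $m\ge2$ terms, then
$$
\sum_P|\ell|^2=\frac{m(m+1)}{3(m-1)}|\ell(k^+)|^2 ,
$$
and the factor is at most both $m$ and $\max\{m,5\}/2$. The progression $\{0\}$ contributes nothing. Summing proves (7).

Since $a_h$ vanishes on $E_h$, inequality (7) gives $|\langle a_h,\ell\rangle|^2\le(1-1/R)\|a_h\|^2\|\ell\|^2$. Hence $\mathrm{dist}(a_h,L_{\mathbb C})^2\ge\|a_h\|^2/R$, and $\lambda(\mathcal O)\ge1/(nR)$.

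For equality, take $S=\pm(\{1\}\times\{1,\dots,n/2\})$, $h=(0,1)$ and $\ell(k)=k_1$. The vector $a_h=\ell\,\mathbf 1_{S\setminus E_h}$ satisfies $\mathrm{dist}(a_h,\mathbb C\ell)^2=2\|a_h\|^2/n$.

*Non-Abelian case.* Let $V$ be a real orthogonal representation of $G$ with irreducible complexification, whose dimension $N$ satisfies
$$
\dim G+2\lfloor N/2\rfloor-1<2N-3. \tag{8}
$$
For $\mathrm{SO}(3)$ and $\mathrm{SU}(2)$, take $N=5$.

In general, let $\mathfrak s$ be a simple ideal of $\mathfrak g$, and $v\in\mathfrak s_{\mathbb C}$ a highest root vector. The vector $v^{\otimes r}$ generates an irreducible module whose dimension tends to infinity with $r$. A Weyl reflection sends $v$ to a multiple of $\overline v$, so this module is stable under conjugation. Its real points provide $V$ for large $r$.

Let $G$ act on $V_{\mathbb C}=V\oplus iV$, seen as $\mathbb R^n$ with $n=2N$. Consider the manifold
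$$
\mathcal F=\big\{(a+ib)/\sqrt2\ \big|\ a,b\in V\text{ orthonormal}\big\},\qquad\dim\mathcal F=2N-3 .
$$
By Schur orthogonality, the orbit $\mathcal O_x$ of every $x\in\mathcal F$ is homogeneous.

The commutant of $G$ is $I_V\otimes\mathrm M_2(\mathbb R)$, and $\Lambda_{\mathcal O_x}$ preserves it. It is spanned by its symmetric elements and by the multiplication by $i$, denoted $J$. If $B$ is one of these symmetric elements and $Y\in\mathfrak g$, then $BY$ is skew-symmetric. So $By$ is normal to the orbit at every $y$, and $\Lambda_{\mathcal O_x}(B)=B/n$. By self-adjointness, $J$ is an eigenvector too. By (6), its eigenvalue is
$$
\lambda_J(x)=\mathrm{dist}(ix,\mathfrak gx)^2/n .
$$

Fix a maximal torus with Lie algebra $\mathfrak t$, and a unit vector $x_0\in V_{\mathbb C}$ of nonzero weight. It is orthogonal to its conjugate, so $x_0\in\mathcal F$. Choose $H_0\in\mathfrak t$ with $H_0x_0=ix_0$. Then $\lambda_J(x)\le\|ix-H_0x\|^2/n$, which tends to $0$ as $x\to x_0$.

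It remains to show that $\lambda_J>0$ on a dense subset of $\mathcal F$. If $\lambda_J(x)=0$, then $Yx=ix$ for some $Y\in\mathfrak g$, so $x\in G\cdot\ker(H-i)$ for some $H\in\mathfrak t$. These kernels are sums of weight spaces, hence finite in number. Each is orthogonal to its conjugate, and so has real dimension at most $2\lfloor N/2\rfloor$.

The zero set of $\lambda_J$ is thus covered by finitely many smooth images of manifolds of dimension at most $\dim G+2\lfloor N/2\rfloor-1$. By (8), its complement is dense in $\mathcal F$. ∎

## 6 Conclusion

For homogeneous torus orbits with weights at most $\omega$, the type can be identified up to a Hausdorff error of order $\sqrt n/\omega^d$, and no further. The same holds in Wasserstein distance when $\omega^d\ge n^{3/2}$. For these orbits, the unknown spectral gap in the analysis of `LieDetect` can be replaced by $1/n^2$. No bound depending only on the dimension is available for $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$.

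Two questions remain open. When $\omega^d<n^{3/2}$, our bounds on $\Delta_{\mathrm W}$ differ by a factor that can be of order $\sqrt n$. Removing the factors $\sqrt n$ from the hypotheses of Lemma 4.3 would close this gap. For $\mathrm{SO}(3)$ and $\mathrm{SU}(2)$, Example 1.2 gives a separation of order at most $1/\sqrt n$ in odd dimensions, and we have not proved a matching lower bound.

## References

[1] A. Beurling and H. Helson. Fourier–Stieltjes transforms with bounded powers. *Mathematica Scandinavica*, 1:120–126, 1953.

[2] J. Cahill, D. G. Mixon and H. Parshall. Lie PCA: Density estimation for symmetric manifolds. *Applied and Computational Harmonic Analysis*, 65:279–295, 2023.

[3] H. Ennes and R. Tinarrage. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086.

[4] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

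[5] M. Forsberg, M. Passare and A. Tsikh. Laurent determinants and arrangements of hyperplane amoebas. *Advances in Mathematics*, 151:45–70, 2000.

[6] C. Gorodski, C. Lange, A. Lytchak and R. A. E. Mendes. A diameter gap for quotients of the unit sphere. arXiv:1903.12619.

[7] V. Lebedev. Absolutely convergent Fourier series. An improvement of the Beurling–Helson theorem. arXiv:1112.4892.

[8] M. Matolcsi and I. Z. Ruzsa. Sumsets and the convex hull. arXiv:0810.1485.

[9] D. Montgomery and L. Zippin. A theorem on Lie groups. *Bulletin of the American Mathematical Society*, 48:448–452, 1942.
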